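\documentclass[notitlepage,onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Cy}{\mathcal C}
\newcommand{\Tc}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\fl}[1]{\lfloor #1\rfloor_T}

\title{On the Worst-Case Synchronization Time of Second-Order Systems with Time-Stamped Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how slowly the time-stamped synchronization scheme of Abdessameud, Polushin and Tayebi can converge when the agents use data that are up to $h$ time units old. We consider an arbitrary fixed weighted directed graph with at least two roots, a desired velocity known to all agents, and exact velocity tracking. We show that the worst-case time constant is $\exp((\Lambda+o(1))h)$ as $h\to\infty$, and we determine the exponent $\Lambda>0$. It is the largest value of finitely many linear programs, which describe the waves that the channels can keep in circulation. The result covers the high gains prescribed by the small-gain design, as well as fixed and sufficiently damped gains. With the former, $\Lambda$ equals $n/2$ on a directed ring of $n$ agents, $1$ on a bidirectional bipartite graph, and $n/(2n-2)$ on a complete graph with equal weights. With the latter, synchronization survives data ages that grow like $\kappa\log t$ if $\kappa<1/\Lambda$, and can be destroyed if $\kappa>1/\Lambda$. Networked Euler-Lagrange systems are considered as an application.
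\end{abstract}

\section{Introduction}

Mechanical systems that coordinate over a packet network have to act on old information. In \cite{APT}, Abdessameud, Polushin and Tayebi proposed a synchronization scheme for second-order nonlinear agents in this situation. Each agent keeps the packet with the latest time stamp from each neighbor, extrapolates the position it contains, and filters a weighted average of the results. The convergence condition in \cite{APT} is $\mu_i>1+2h$, where $h$ bounds the age of the data and $\mu_i$ is a decay rate set by the local gains. Any value of $h$ can thus be accommodated by raising the gains. Later designs for containment \cite{APT2} and output regulation \cite{AT}, in which autonomous leaders or an exosystem drive the network, do not even require $h$ to be known.

These results leave open the price of a large $h$. If the communication process is the worst one allowed, how long does a given network take to synchronize, and how does the answer depend on its graph, weights and gains?

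For first-order agents, it is well known that bounded communication delays do not prevent consensus \cite{BT,CMA,XW,PC}. Explicit contraction estimates are also available. For instance, those of \cite{CCP} for rooted graphs are exponentially small in a graph-dependent multiple of the delay bound. Unbounded gaps in communication have been studied as well. An example in \cite{XW} shows that growing update intervals can prevent consensus, and sufficient conditions on slowly growing intervals are given in \cite{Lorenz,OPS}. In particular, \cite{OPS} allows logarithmic growth with a small enough coefficient. Such estimates hold for whole classes of time-varying networks. To our knowledge, neither the true exponent nor the critical coefficient of the logarithm has been determined for a general prescribed graph, even for first-order agents.

In this paper, we determine both for the position loop of \cite{APT}, on every fixed weighted graph with at least two roots. We take the desired velocity to be known to all agents and the velocity tracking to be exact. The worst-case time constant is then $\exp((\Lambda+o(1))h)$, where $\Lambda>0$ is the value of a finite optimization problem on the graph. This holds for gains chosen as in \cite{APT} and for fixed, sufficiently damped gains. In the second case, $1/\Lambda$ is the critical coefficient for logarithmically growing ages.

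The slow solutions are waves in which every agent alternates between two positions in the moving frame. The main work is to prove that no communication process, however irregular, has a larger exponent than the best periodic wave. Here the time stamps are decisive. A receiver never returns to an older packet, so alternations between extreme values travel along each link in order, and their number around each cycle is eventually conserved. This argument borrows from the counting of sign changes in cyclic delay equations \cite{MPS} and from token conservation and retiming in marked graphs \cite{CHEP,LS}. Long oscillatory transients are also known in rings of delayed nonlinear neurons \cite{Pak}.

\section{Background}

\subsection{Graph theory}

Let $\G=(\mathcal N,\mathcal E)$ be a directed graph on $n$ nodes without self-loops, where the edge $(j,i)$ leads from $j$ to $i$. A \emph{walk} follows the directions of the edges. It may repeat nodes, and it may consist of a single node. Paths and cycles are directed and simple. A \emph{root} is a node from which all nodes can be reached. If roots exist, they induce a strongly connected subgraph $\G_0$, with $n_0$ nodes, that no edge enters.

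Given labels $d_{ij}$ on the edges $(j,i)$, we write $d(\pi)$ for their sum along a walk $\pi$. Suppose that $d(\Cy)\ge0$ for all cycles $\Cy$, and keep only the edges that lie on a cycle with $d(\Cy)=0$. The strongly connected components of the remaining graph, with their remaining edges, are the \emph{clusters} of $d$. A cluster may be a single node. The following is the usual shortest-path reweighting.

\begin{lemma}\label{lem:pot}
Let $p>0$, and let the edges of a strongly connected graph have labels with $d(\Cy)\in p\Z_+$ for all cycles, where $\Z_+=\{0,1,\dots\}$. Then
\[
d_{ij}=\theta_i-\theta_j+p\,\sigma_{ij},\qquad \sigma_{ij}\in\Z_+,
\]
for some real $\theta_i$, which are integers if the labels are. The clusters are the strongly connected components of the subgraph $\{\sigma_{ij}=0\}$.
\end{lemma}

\begin{proof}
Let $\theta_i$ be the least value of $d(\pi)$ over walks from a fixed node to $i$. Then $\theta_j+d_{ij}-\theta_i$ is nonnegative. It is the difference of the sums along two walks with the same endpoints, and closing both by a common return walk shows that it lies in $p\Z$. The last claim follows from $d(\Cy)=p\,\sigma(\Cy)$.
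\end{proof}

\subsection{Two compactness results}\label{sec:compact}

By Helly's theorem, a locally uniformly bounded sequence of nondecreasing functions on $\R$ has a pointwise convergent subsequence. We also use the compactness of $\Gamma$-convergence \cite[Chapter 8]{DM}: every sequence $f_N:\R\to[-\infty,0]$ has a subsequence for which there is a lower semicontinuous $f:\R\to[-\infty,0]$ such that
\begin{itemize}
\item[i)] $f(t)\le\liminf f_N(t_N)$ whenever $t_N\to t$;
\item[ii)] every $t$ has a \emph{recovery sequence} $t_N\to t$ with $f_N(t_N)\to f(t)$.
\end{itemize}
Both properties pass to further subsequences. By i), if $f>a$ on a compact interval, then $f_N>a$ on that interval for large $N$.

\section{Problem Formulation}

\subsection{System model}

Agent $i$ has position $p_i$ and velocity $v_i$. An inner control loop makes $v_i$ track the reference $v_{r_i}=\eta_i+v_d$, with error $e_i=v_i-v_{r_i}$. When the constant desired velocity $v_d$ is known to all agents, the scheme of \cite[Corollary 1]{APT} is
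\begin{equation}\label{scheme}
\begin{aligned}
\dot\eta_i&=-k_i^\eta\eta_i-\lambda_i(p_i-\psi_i),\\
\dot\psi_i&=-\psi_i+v_d+\sum_jw_{ij}\big[p_j(\varphi_{ij}(t))+v_d\,(t-\varphi_{ij}(t))\big].
\end{aligned}
\end{equation}
Here $k_i^\eta,\lambda_i>0$, the matrix $W=[w_{ij}]$ is row stochastic with $w_{ij}>0$ exactly when $(j,i)\in\mathcal E$, and $\varphi_{ij}(t)$ is the latest time stamp that $i$ has received from $j$. In the moving frame $x_i=p_i-v_dt$, $z_i=\psi_i-v_dt$, we obtain
\begin{equation}\label{model}
\dot x_i=\eta_i+e_i,\qquad
\dot\eta_i=-k_i^\eta\eta_i-\lambda_i(x_i-z_i),\qquad
\dot z_i=-z_i+\sum_jw_{ij}x_j(\varphi_{ij}(t))+\zeta_i,
\end{equation}
with $\zeta_i\equiv0$. We keep $\zeta_i$ because errors in an estimate of $v_d$ would enter through $e_i$ and $\zeta_i$. Both are assumed measurable and locally bounded, and a solution is called \emph{nominal} if both vanish. The coordinates decouple, so we take all states to be scalar.

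Let $-\mu_i$ be the largest real part of a root of $s^2+k_i^\eta s+\lambda_i$.

\begin{assumption}\label{ass}
The graph has $n_0\ge2$ roots, and the gains are in one of the following regimes.
\begin{itemize}
\item[(F)] The gains are fixed, and each agent satisfies $(k_i^\eta)^2\ge4\lambda_i$ or $\mu_i>1$.
\item[(H)] The gains depend on the age bound $h$, and $\mu_i\to\infty$ for all $i$ as $h\to\infty$.
\end{itemize}
\end{assumption}

Every tuning rule that respects the condition $\mu_i>1+2h$ of \cite{APT} is in regime (H).

\subsection{Communication process}\label{sec:comm}

Packets are sent at the \emph{grid times} $kT$, where $T>0$ is fixed, and may be delayed or lost. We write $\fl t=T\lfloor t/T\rfloor$. Each $\varphi_{ij}$ is nondecreasing and right-continuous, takes grid values, and satisfies $\varphi_{ij}(t)\le t$. Until its first packet arrives, a link may supply any constant value. We call $t-\varphi_{ij}(t)$ the \emph{age} on the link, and we call a process \emph{$h$-admissible} if all ages are at most $h$ for large $t$.

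Assumption 1 of \cite{APT} makes the process $h$-admissible, with $h$ equal to the constant $h^*$ of that paper. Conversely, take functions $\varphi_{ij}$ with the above properties, with $\varphi_{ij}(0)=0$ and with ages at most $h-T$. They are realized by delivering packet $k$ at the first time that $\varphi_{ij}(t)\ge kT$. This process loses no packet and satisfies Assumption 1 of \cite{APT} with $h^*=h$.

\subsection{Problem statement}

The synchronization error is
\[
E(t)=\max_{i,j}|p_i-p_j|+\max_i|v_i-v_d|=\max_{i,j}|x_i-x_j|+\max_i|\dot x_i|.
\]
The \emph{worst-case time constant} $\Tc(h)$ is the infimum of all $\tau>0$ such that $E(t)=O(e^{-t/\tau})$ for every $h$-admissible process and every nominal solution. The implied constant may depend on the process and on the solution.

Our first objective is to find $\lim_{h\to\infty}h^{-1}\log\Tc(h)$. The second is to find how fast the ages may grow with time before $E(t)\to0$ can fail.

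\section{Worst-Case Analysis}

Below, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $h$, which is taken large.

\subsection{Relaxation rates}

Let $g_i$ be the impulse response of $\lambda_i/[(s+1)(s^2+k_i^\eta s+\lambda_i)]$. Put
\[
\nu_i=\min\{1,\mu_i\},\qquad \nu=\min_{i\in\G_0}\nu_i,\qquad \beta_0=\tfrac12\min_{i\in\mathcal N}\nu_i .
\]
In regime (H), all $\nu_i$ equal $1$.

\begin{lemma}\label{lem:kernel}
Under Assumption~\ref{ass}, $g_i$ is a probability density, and for some $m_i\in\{0,1,2\}$,
\begin{equation}\label{kernel}
g_i(t)\le C(1+t)^{m_i}e^{-\nu_it}\quad(t\ge0),\qquad
g_i(t)\ge c(1+t)^{m_i}e^{-\nu_it}\quad(t\ge T/2).
\end{equation}
In regime (H), $g_i(t)\to e^{-t}$ for each $t>0$ as $h\to\infty$.
\end{lemma}

\begin{proof}
The static gain is one. For fixed real poles, $g_i$ is a convolution of three exponential densities, which gives \eqref{kernel}.

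Next, consider a stable second-order linear equation whose characteristic roots have largest real part $-a$. Its solution with $R(0)=1$, $\dot R(0)=0$ satisfies
\begin{equation}\label{second}
|R(t)|\le(1+at)e^{-at}.
\end{equation}
Indeed, for complex roots $R=e^{-at}(\cos\omega t+(a/\omega)\sin\omega t)$, and for real roots $R$ is the tail probability of a sum of two independent exponential variables with rates at least $a$. If $\mu_i>1$, shifting the Laplace variable gives
\[
e^tg_i(t)=\frac{\lambda_i}{\lambda_i-k_i^\eta+1}\,(1-R(t)),\qquad\text{with } a=\mu_i-1.
\]
The prefactor is positive and tends to $1$ as $\mu_i\to\infty$. The remaining claims follow from \eqref{second}.
\end{proof}

Let $q_i(m)=\int_{(m-1)T}^{mT}g_i$ for $m\ge1$. For $0\le\beta<\nu_i$, define
\[
M_i(\beta)=\lim_{h\to\infty}\sum_{m\ge1}q_i(m)e^{\beta mT}.
\]
The limit is needed only in regime (H), where it exists by dominated convergence. The function $M_i$ is continuous and increases strictly from $1$ to $\infty$.

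For a strongly connected subgraph $\Hc$ of $\G_0$, let $W_\Hc$ be the matrix of the weights of its edges, and let $M(\beta)=\operatorname{diag}(M_i(\beta))_{i\in\Hc}$. If $\Hc$ is a single node $i$, its \emph{relaxation rate} is $\alpha(\Hc)=\nu_i$. Otherwise, $\alpha(\Hc)$ is the unique solution of
\begin{equation}\label{alpha}
\rho\big(M(\alpha)W_\Hc\big)=1,\qquad 0\le\alpha<\min_{i\in\Hc}\nu_i,
\end{equation}
where $\rho$ is the spectral radius. Existence and uniqueness follow from the Perron-Frobenius theorem, which also shows that $\alpha(\Hc)=0$ exactly when $\Hc=\G_0$. Equation \eqref{alpha} describes how fast $\Hc$ settles when its own links are perfect and its other inputs are frozen. In regime (H), $M_i(\beta)=(1-e^{-T})/(e^{-\beta T}-e^{-T})$, so that
\begin{equation}\label{alphaH}
\alpha(\Hc)=-\frac1T\log\Big(e^{-T}+(1-e^{-T})\rho(W_\Hc)\Big)\le1-\rho(W_\Hc),
\end{equation}
where the inequality follows from the convexity of the exponential.

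\subsection{Waves}

\begin{definition}\label{def:wave}
A \emph{wave} is a number $L>0$ together with real \emph{lags} $d_{ij}\le1$ on the edges of $\G_0$ such that $d(\Cy)\in2L\Z_+$ for every cycle $\Cy$. Let $\alpha_l$ be the relaxation rate of the cluster of $d$ that contains node $l$. The \emph{strength} of the wave is
\begin{equation}\label{strength}
\min\big\{\alpha_l\,(L+d(\pi)):\ \pi\text{ is a walk in }\G_0,\ l\text{ is a node of }\pi\big\}.
\end{equation}
The largest strength of a wave is denoted by $\Lambda$.
\end{definition}

In a wave, each agent alternates between two values and spends time $Lh$ approaching each of them. A switch of agent $i$ trails the corresponding switch of agent $j$ by $d_{ij}h$. The link must hold the old value for that long, which is why $d_{ij}\le1$. If no lag is negative, the strength is simply $L\min_l\alpha_l$. A negative lag shortens the time available for settling.

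The number $\Lambda$ can be found by a finite computation. Cycles have nonnegative lag, so in \eqref{strength} it suffices to consider a path into $l$ followed by a path out of $l$. Every wave has strength at most $\nu L$, and the wave $L=1/2$, $d\equiv1$ has strength $\nu/2$. A wave at least that strong has $L\ge1/2$ and $d_{ij}>-L$. It also has a cycle of positive lag, so $L\le n_0/2$. Its winding numbers $d(\Cy)/2L$ lie in $\{0,\dots,n_0\}$. Once they are fixed, so are the rates $\alpha_l$, and maximizing \eqref{strength} over $(L,d)$ is a linear program on a compact set. In particular, the maximum $\Lambda\ge\nu/2$ is attained by a wave with $L\ge1/2$.

\subsection{Contraction and persistence}

A \emph{free solution from $t_0$} is a family of bounded measurable functions $u_i:\R\to\R$ such that
\begin{equation}\label{free}
x_i(t)=\int_0^\infty g_i(s)u_i(t-s)\,ds\quad(t\in\R),\qquad
u_i(t)=\sum_jw_{ij}x_j(\varphi_{ij}(t))\quad(t\ge t_0),
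\end{equation}
where all ages are at most $h$ on $[t_0,\infty)$. Its restriction to $t<t_0$ is its \emph{history}. By induction over sampling intervals, the history determines the solution through a linear map that preserves order and constants. A free solution is also free from any later time. Let $I(t)$ be the smallest closed interval containing $u_i(s)$ for all $i$ and all $s\ge t$, and let $\omega(t)$ be its length.

\begin{proposition}\label{prop:upper}
Let Assumption~\ref{ass} hold and let $\gamma>\Lambda$. For all large $h$, every free solution from $t_0$ satisfies
\[
\omega(t)\le2\,\omega(-\infty)\exp\big(-e^{-\gamma h}(t-t_0)\big),\qquad t\ge t_0.
\]
\end{proposition}

\begin{proposition}\label{prop:lower}
Let Assumption~\ref{ass} hold and let $0<\gamma<\Lambda$. There are constants $c_0,C_0>0$, an integer $k^0\ge1$ and a root $i$ with the following property. Let $h_0,h_1,\dots$ satisfy $0\le h_{k+1}-h_k\le1$, with $h_0$ large enough, and with $h$ large enough in regime (H). Then there are a communication process with all $\varphi_{jl}(0)=0$, a nominal solution, and increasing grid times $(t_k)_{k\ge k^0}$ such that:
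\begin{itemize}
\item[i)] at each time $t\ge0$, all ages are at most $h_{\lceil t/T\rceil}+C_0$;
\item[ii)] if $\sum_{m=1}^{k+1}e^{-\gamma h_m}\le c_0$, then $|x_i(t_k)-(-1)^k|\le\frac12$ and $|x_i(t_k+T)-x_i(t_k)|\ge c_0$;
\item[iii)] if $h_k\equiv h_0$, then $t_{k+1}-t_k$ is a constant $P\ge c_0h_0$, and $x_i(t_k)$ satisfies a homogeneous linear recurrence with constant coefficients and of order at most $5n$.
\end{itemize}
\end{proposition}

The proofs are given in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Main results}

\begin{theorem}\label{thm:rate}
Consider the nominal system \eqref{model} under Assumption~\ref{ass}, and let $\Lambda$ be given by Definition~\ref{def:wave}. Then
\[
\lim_{h\to\infty}\frac{\log\Tc(h)}{h}=\Lambda .
\]
The limit is the same if the worst case is restricted to processes that lose no packet and satisfy Assumption 1 of \cite{APT} with $h^*=h$.
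\end{theorem}

\begin{proof}
Let $\gamma>\Lambda$. Each local system in \eqref{model} is controllable from its network input, so its initial state is produced by a bounded input on $t<0$. Every nominal solution is therefore given by a free solution from some $t_0$. By Proposition~\ref{prop:upper}, all $u_i$ converge to a common constant at rate $e^{-\gamma h}$, which is smaller than $\beta_0$. Since $x_i=g_i*u_i$, $\dot x_i=\dot g_i*u_i$ and $\int\dot g_i=0$, the error $E$ decays at that rate. Hence $\Tc(h)\le e^{\gamma h}$ for large $h$.

Now let $0<\gamma<\Lambda$, and apply Proposition~\ref{prop:lower} with $h_k\equiv h-T-C_0$. By Section~\ref{sec:comm}, the resulting process can be taken in the restricted class. Put
\[
y_m=x_i(t_{k^0+m+1})-x_i(t_{k^0+m}),\qquad K=\lfloor c_0e^{\gamma h_0}\rfloor-k^0-2 .
\]
Then $1\le|y_m|\le3$ for $0\le m\le K$. Suppose that $E(t)=O(e^{-t/\tau})$. Since $|\dot x_i|\le E$, we have $\varrho:=\limsup|y_m|^{1/m}\le e^{-P/\tau}<1$.

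By iii), $\sum_my_ms^m=Q(s)/\prod_l(1-\varrho_ls)$ in lowest terms, where both polynomials have degree at most $5n$ and $|\varrho_l|\le\varrho$. Multiplying by the denominator shows that the coefficients of $Q$ have modulus at most $3\cdot2^{5n}$. Expanding the geometric series then gives
\[
1\le|y_K|\le CK^{5n}\varrho^{K-5n}.
\]
Thus $P/\tau\le-\log\varrho\le C(\log K)/K$. As $P\ge c_0h_0$ and $\log K\le Ch_0$, we obtain $\tau\ge ce^{\gamma h}$. Letting $\gamma$ tend to $\Lambda$ from both sides completes the proof.
\end{proof}

\begin{theorem}\label{thm:growth}
Consider \eqref{model} under Assumption~\ref{ass} in regime (F).
\begin{itemize}
\item[i)] Let $0<\kappa<1/\Lambda$. If all ages are at most $\kappa\log t$ for large $t$, and $e_i(t),\zeta_i(t)=O(1/t)$, then $E(t)\to0$ for all initial conditions.
\item[ii)] Let $\kappa>1/\Lambda$. There are a process whose ages are at most $\kappa\log t$ for large $t$ and a nominal solution such that $\limsup_{t\to\infty}E(t)>0$.
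\end{itemize}
\end{theorem}

\begin{proof}
i) Choose $\gamma>\Lambda$ with $\kappa\gamma<1$. Let $f_i$ be the zero-state response of $x_i$ to $e_i$ when $z_i\equiv0$. Then $f_i,\dot f_i=O(1/t)$. The variables $x_i-f_i$ satisfy \eqref{free} for large $t$, with the extra term
\[
\delta_i(t)=\zeta_i(t)+\sum_jw_{ij}f_j(\varphi_{ij}(t))=O(1/t)
\]
added to the equation for $u_i$. Over one sampling interval, the running supremum of $\max_i|u_i|$ grows by at most the supremum of $\max_i|\delta_i|$ on that interval. It is therefore $O(\log t)$.

Fix a large $t$, and put $h=\kappa\log t$ and $r=e^{-\gamma h}=t^{-\kappa\gamma}$. After time $t$, make the links perfect and set $\delta_i=0$, which changes nothing up to $t$. By linearity, $u$ is a free solution from $\fl{t/2}$ plus one term for each later sampling interval. That term is a free solution from the end of the interval, and its history is $\delta$ on the interval and zero before. By Proposition~\ref{prop:upper}, the values of all $u_i$ on $[t-\sqrt t,t]$ lie in an interval of length
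\[
O\Big(e^{-rt/4}\log t+\frac{\sqrt t+1/r}{t}\Big),
\]
which tends to zero. Since $g_i$ and $\dot g_i$ decay exponentially, $E(t)\to0$.

ii) Choose $0<\kappa'<\kappa$ and $\gamma<\Lambda$ with $\kappa'\gamma>1$. Apply Proposition~\ref{prop:lower} with $h_k=\kappa'\log(N+k)$, where $N$ is so large that its hypotheses hold and $\sum_ke^{-\gamma h_k}\le c_0$. By item i), the ages are eventually at most $\kappa\log t$. By item ii), $|\dot x_i|\ge c_0/T$ at some point of every interval $[t_k,t_k+T]$.
\end{proof}

In regime (F), $\Tc(h)$ is nondecreasing, so Theorem~\ref{thm:rate} shows that it is finite for every $h$. The nominal system therefore needs no retuning as $h$ grows. Retuning does not remove the exponential slowdown either, since $\Lambda\ge1/2$ throughout regime (H).

\begin{remark}
When only some agents, or none, know $v_d$, the scheme of \cite{APT} includes a discrete-time velocity observer. If all velocity estimates start at a common value, equal to $v_d$ when there are leaders, and their smoothing filters start at rest, then that scheme reduces to \eqref{scheme}. The lower bound in Theorem~\ref{thm:rate} and Theorem~\ref{thm:growth}-ii) thus apply to it as well. We do not analyze the observer, whose own convergence may be slower. We also do not decide the case $\kappa=1/\Lambda$.
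\end{remark}

\section{Application to Euler-Lagrange Systems}

Consider agents $\mathbf M_i(p_i)\dot v_i+\mathbf C_i(p_i,v_i)v_i+\mathbf G_i(p_i)=\tau_i$, where $\mathbf M_i$ is bounded and uniformly positive definite and $\dot{\mathbf M}_i-2\mathbf C_i$ is skew symmetric. For known parameters, the controller of \cite{SL} is
\begin{equation}\label{EL}
\tau_i=\mathbf M_i\dot v_{r_i}+\mathbf C_iv_{r_i}+\mathbf G_i-k_i^ee_i,\qquad k_i^e>0.
\end{equation}

\begin{corollary}
Let these agents use \eqref{scheme} and \eqref{EL}, under Assumption~\ref{ass} in regime (F). Consider all processes whose ages are eventually at most $\kappa\log t$. If $\kappa<1/\Lambda$, then $E(t)\to0$ for each such process and all initial conditions. If $\kappa>1/\Lambda$, this fails for some such process and some initial condition.
\end{corollary}

\begin{proof}
The derivative of $\frac12e_i^\top\mathbf M_ie_i$ is $-k_i^e|e_i|^2$. Hence $e_i$ decays exponentially, and it vanishes identically if $e_i(0)=0$. Apply Theorem~\ref{thm:growth}.
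\end{proof}

With the adaptive controller used in \cite{APT}, we still have $e_i\equiv0$ if the initial tracking and parameter errors are zero. The slow and the nonconvergent solutions therefore occur there too.

\section{Examples}

The exponent has a closed form for several standard networks. Recall that $\nu=1$ in regime (H).

\begin{corollary}\label{cor:values}
Let Assumption~\ref{ass} hold, and let $\ell$ be the length of a longest cycle of $\G_0$.
\begin{itemize}
\item[i)] For all weights, $\dfrac{\nu n_0}{2(n_0-1)}\le\Lambda\le\dfrac{\nu\ell}{2}$.
\item[ii)] If $\G_0$ is a directed ring, then $\Lambda=\nu n_0/2$.
\item[iii)] If all links of $\G_0$ are bidirectional, then $\Lambda\le\nu$, with equality if $\G_0$ is bipartite. When all $\nu_i$ are equal, equality holds only in that case.
\item[iv)] In regime (H), if $\G_0$ is complete with equal weights, then $\Lambda=\dfrac{n_0}{2(n_0-1)}$.
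\end{itemize}
\end{corollary}

\begin{proof}
i) A wave of positive strength has a cycle with $2L\le d(\Cy)\le\ell$, and its strength is at most $\nu L$. For the lower bound, number the roots consecutively and take $2L=n_0/(n_0-1)$ and $d_{ij}=((i-j)\bmod n_0)/(n_0-1)$. All lags lie in $(0,1]$, so the strength is $\nu L$.

ii) Take $d\equiv1$ and $L=n_0/2$.

iii) If $d_{ij}+d_{ji}=0$ on every link, then reversing a cycle changes the sign of its lag. All cycles then have zero lag, and the strength is zero. Otherwise $2L\le d_{ij}+d_{ji}\le2$ on some link, so the strength is at most $\nu$. In the bipartite case, take $d\equiv1$ and $L=1$. If all $\nu_i$ are equal, strength $\nu$ forces $L=1$ and, by \eqref{alpha}, clusters without edges. Then $d\equiv1$, and every cycle has even length.

iv) In view of i), it suffices to bound the strength of a wave with $1/2<L\le1$. Place the numbers $\theta_i$ of Lemma~\ref{lem:pot}, with $p=2L$, on a circle of length $2L$. For each pair of nodes, $d_{ij}+d_{ji}$ is $0$ or $2L$. In the second case both lags lie in $[2L-1,1]$, so $\theta_i$ and $\theta_j$ are at circular distance at least $2L-1$. By averaging, some half-open arc of length $2L-1$ contains $m\ge n_0(2L-1)/(2L)$ nodes. These nodes and all edges between them belong to one cluster $\Hc$, so $\rho(W_\Hc)\ge(m-1)/(n_0-1)$. By \eqref{alphaH}, the strength is at most
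\[
L\,\frac{n_0-m}{n_0-1}\le\frac{n_0}{2(n_0-1)}.\qedhere
\]
\end{proof}

For ten agents tuned as in \cite{APT}, the worst-case time constant is $e^{(5+o(1))h}$ on a directed ring, $e^{(1+o(1))h}$ on a bidirectional ring, and $e^{(5/9+o(1))h}$ on a complete graph with equal weights. The upper bound in i) shows that, in regime (F), lowering the gains of a single root can make the exponent as small as desired.

The weights also matter. In regime (H), a bidirectional triangle with equal weights has $\Lambda=3/4$. If instead $w_{12}=w_{21}=\varepsilon$, take $L=1$, $d_{12}=d_{21}=0$, and all other lags equal to $1$. This wave has strength $-T^{-1}\log(e^{-T}+(1-e^{-T})\varepsilon)$, so $\Lambda\to1$ as $\varepsilon\to0$.

\section{Conclusion}

We determined the exponent of the worst-case time constant for the nominal position loop of \cite{APT}, on any weighted graph with at least two roots, for high gains and for fixed, sufficiently damped gains. The exponent is the strength of the best wave that the channels can sustain. For such fixed gains, its reciprocal is the critical coefficient for logarithmically growing data ages. The corresponding exponent of the velocity observer, and error terms for finite $h$, remain to be found.

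\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We first bound the influence of the remote past.

\begin{lemma}\label{lem:forget}
Let $S\ge0$. If the history of a free solution from $t_0$ is bounded by $1$ in modulus and vanishes on $[t_0-h-S,t_0)$, then $|u_i|\le Ce^{-\beta_0S}$ on $[t_0,\infty)$.
\end{lemma}

\begin{proof}
Let $X(t)$ be the maximum of $|x_j(s)|$ over all $j$ and all grid times $s\in[t_0-h,t]$, or zero if there are none. For a grid time $t\ge t_0-h$, \eqref{free} and \eqref{kernel} give $X(t)\le X(t-T)+Ce^{-\beta_0(t-t_0+h+S)}$. Summing over $t$ proves the claim.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:main}
For each $\gamma>\Lambda$ there is $K$ such that the following holds for all large $h$. If a free solution from $t_0$ has history in $[0,1]$, then $I(t_0+Kh)$ is contained in $[e^{-\gamma h},1]$ or in $[0,1-e^{-\gamma h}]$.
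\end{lemma}

\begin{proof}
If $u_j\ge\epsilon$ on $[t_1,\infty)$ with $t_1\ge t_0$, and $(j,i)\in\mathcal E$, then $u_i\ge c\epsilon$ on $[t_1+T+h,\infty)$. The same holds for $1-u$. The claim for $\G_0$, with a slightly smaller $\gamma$, therefore implies the claim for $\G$. We assume from now on that $\G=\G_0$.

Suppose that the claim is false. For each $N$ there are then $h=h_N\ge N$ and a free solution with values in $[0,1]$ for which both inclusions fail with $K=2N$. Shift time by a multiple of $T$ so that $|t_0+Nh|\le T$. Fix $0<\delta<\gamma-\Lambda$. We will construct a wave of strength at least $\gamma-\delta$, which is a contradiction.

\medskip\noindent\emph{Step 1: a limit on the time scale $h$.}
By Section~\ref{sec:compact}, we may assume that
\[
h^{-1}\log x_i(ht)\qquad\text{and}\qquad h^{-1}\log\big(1-x_i(ht)\big)
\]
$\Gamma$-converge to functions $f_i^0$ and $f_i^1$, and that $h^{-1}\varphi_{ij}(ht)$ converges pointwise to a nondecreasing $\Phi_{ij}$ with $t-1\le\Phi_{ij}(t)\le t$. Call $t$ a \emph{low} point of node $i$ if $f_i^0(t)\le-\delta$, and a \emph{high} point if $f_i^1(t)\le-\delta$. Points of either type are \emph{marked}. A marked point is \emph{strong} if its defining inequality holds with $\gamma$ in place of $\delta$. The low points of a node form a closed set, and so do its high points. We establish three properties.

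(a) \emph{A low point and a high point of one node are at distance at least $\delta$.} Since $0\le u_i\le1$ and $\nu_i\le1$, \eqref{kernel} gives
\[
x_i(t)+1-x_i(t')\ge\int_{-\infty}^{\min\{t,t'\}}\min\{g_i(t-s),g_i(t'-s)\}\,ds\ge ce^{-|t-t'|}.
\]
It remains to apply this along recovery sequences.

(b) \emph{For each edge $(j,i)$ there is a nondecreasing map $\Psi_{ij}$ from marked points of $i$ to marked points of $j$. It preserves the type, sends strong points to strong points, and satisfies}
\[
\Psi_{ij}(t)\in[\Phi_{ij}(t-),\Phi_{ij}(t+)]\subset[t-1,t].
\]
Indeed, for $t\ge t_0+2T$, \eqref{free} and \eqref{kernel} provide $s\in[T,2T]$ with $x_j(\varphi_{ij}(t-s))\le Cx_i(t)$. Apply this along a recovery sequence for a low point $t$, and let $\Psi_{ij}(t)$ be a limit point of the rescaled stamps. It lies in the stated interval, and $f_j^0(\Psi_{ij}(t))\le f_i^0(t)$. High points are treated by using $1-x$. The map is nondecreasing because $\Phi_{ij}$ is.

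(c) \emph{Every closed interval of length $D=n+2$ contains strong points of both types of every node.} Let $[a,a+3h]\subset[t_0,t_0+2Nh]$, and suppose that $x_j\ge2e^{-\gamma h}$ on this interval for all $j$. Then $u_i\ge2e^{-\gamma h}$ on $[a+h,a+3h]$ for all $i$. Comparison and Lemma~\ref{lem:forget}, with $S=h$, give $u_i\ge e^{-\gamma h}$ at all later times, contrary to our choice of solutions. The same argument applies to $1-x$. In the limit, every closed interval of length $3$ contains a strong low point of some node and a strong high point of some node. By (b), these can be moved to any node in at most $n-1$ steps.

\medskip\noindent\emph{Step 2: conservation of alternations.}
A \emph{block} of node $i$ is a maximal set of marked points of one type with no point of the other type between them. By (a) and (c), the blocks are compact and have diameter at most $D$. They can be listed in increasing order as $B_i(k)$, $k\in\Z$, with the low blocks at even $k$. Let $b_i^-(k)$ and $b_i^+(k)$ be the first and last points of $B_i(k)$. Then
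\begin{equation}\label{gaps}
\delta\le b_i^+(k+1)-b_i^+(k)\le2D .
\end{equation}
Let $F_{ij}(k)$ be the index of the block that contains $\Psi_{ij}(b_i^+(k))$, so that
\begin{equation}\label{near}
|b_j^+(F_{ij}(k))-b_i^+(k)|\le D .
\end{equation}
The map $F_{ij}$ is nondecreasing and preserves parity. It is therefore strictly increasing, and $F_{ij}(k)-k$ is nondecreasing.

Every edge lies on a cycle. Compose the maps $F$ backward around such a cycle, starting with the given edge. By \eqref{gaps} and \eqref{near}, the total change of index is bounded in $k$. It is a sum of nondecreasing integer functions of $k$, one for each edge, so each of them is constant for large $k$. Thus $F_{ij}(k)=k-2s_{ij}$ for large $k$, with $s_{ij}\in\Z$.

A point of $B_i(k)$ lies between $b_i^+(k-1)$ and $b_i^+(k)$. By order and parity, its image lies in $B_j(k-2s_{ij})$ when $k$ is large. Since the maps $\Psi$ never move a point forward in time, $s(\Cy)\ge0$ for all cycles. Let $p$ be the greatest common divisor of the numbers $s(\Cy)$, with $p=1$ if they all vanish. By Lemma~\ref{lem:pot}, we can shift the block indices of each node by an even integer so that, for some $k_0$,
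\begin{equation}\label{shift}
\Psi_{ij}(B_i(k))\subset B_j(k-2p\,\sigma_{ij})\quad(k\ge k_0),\qquad \sigma_{ij}\in\Z_+ .
\end{equation}
Let $\alpha_l$ be the relaxation rate of the cluster of $\sigma$ that contains $l$.

\medskip\noindent\emph{Step 3: the time needed to reach a strong point.}
We claim that, if $k>k_0$ and $a\in B_l(k)$ is strong, then
\begin{equation}\label{relax}
\alpha_l\,\big(a-b_l^-(k)\big)\ge\gamma-\delta .
\end{equation}
By symmetry we may assume that the block is low. Write $b=b_l^-(k)$ and fix $0<\epsilon<\delta/2$. By \eqref{kernel}, $g_l(s+\Delta)\ge ce^{-\nu_l\Delta}g_l(s)$ for $s\ge0$ and $\Delta\ge T$. Hence
\begin{equation}\label{harnack}
x_l(t+\Delta)\ge ce^{-\nu_l\Delta}x_l(t),\qquad\Delta\ge T .
\end{equation}
The point $b-\epsilon$ is not low, so \eqref{harnack} gives $-\gamma\ge f_l^0(a)\ge-\delta-\nu_l(a-b+\epsilon)$. This proves \eqref{relax} when the cluster $\Hc$ of $l$ is a single node.

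Suppose now that $\Hc$ has edges. On each of them, \eqref{shift} gives $b_j^-(k)\le\Psi_{ij}(b_i^-(k))\le b_i^-(k)$. By strong connectivity these are equalities, and $b_i^-(k)=b$ for all $i\in\Hc$. Likewise $b_i^-(k-1)$ has a common value $b'\le b-\delta$, and $\Psi_{ij}(b')=b'$. No node of $\Hc$ has a low point in $[b'-\epsilon,b-\epsilon]$, and $\Phi_{ij}(b-2\epsilon)\ge b'$. Put $t_1=(b-2\epsilon)h$. For large $N$, the nodes and edges of $\Hc$ therefore satisfy
\begin{equation}\label{base}
x_i\ge e^{-\delta h}\ \text{ on }[(b'-\epsilon)h,(b-\epsilon)h],\qquad
\varphi_{ij}\ge(b'-\epsilon)h\ \text{ on }[t_1,\infty).
\end{equation}

Take $\beta$ with $\alpha_l<\beta<\min_{i\in\Hc}\nu_i$, and a Perron vector $y$ of $M(\beta)W_\Hc$ with $0<y_i\le1$. Its eigenvalue exceeds $1$. Hence there is an integer $R$ such that, for large $N$,
\[
\sum_{m=1}^Rq_i(m)e^{\beta mT}\,(W_\Hc y)_i\ge y_i,\qquad i\in\Hc .
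\]
We show by induction over grid times $t\ge(b'-\epsilon)h$ that
\begin{equation}\label{sub}
x_i(t)\ge y_i\,e^{-\delta h}\,e^{-\beta\max\{t-t_1,0\}},\qquad i\in\Hc .
\end{equation}
For $t\le(b-\epsilon)h$ this follows from \eqref{base}. For larger $t$, we have $t-RT\ge t_1$ when $N$ is large. If $m\le R$ and $(m-1)T<s\le mT$, the stamp $\varphi_{ij}(t-s)$ then lies in $[(b'-\epsilon)h,t-mT]$. The right side of \eqref{sub} is nonincreasing in $t$, so \eqref{free} yields
\[
x_i(t)\ge\sum_{m=1}^Rq_i(m)\,(W_\Hc y)_i\,e^{-\delta h}e^{-\beta(t-mT-t_1)}\ge y_i\,e^{-\delta h}e^{-\beta(t-t_1)} .
\]
This proves \eqref{sub}. By \eqref{harnack}, it also holds between grid times after $t_1$, up to a constant factor. Thus $-\gamma\ge f_l^0(a)\ge-\delta-\beta(a-b+2\epsilon)$. Letting $\epsilon\to0$ and $\beta\to\alpha_l$ gives \eqref{relax}.

In particular, every $\alpha_l$ is positive. The numbers $\sigma(\Cy)$ therefore do not all vanish, and their greatest common divisor is $1$.

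\medskip\noindent\emph{Step 4: a periodic family of strong blocks.}
Call a block strong if it contains a strong point, and fix a node $i_0$. By (c), there are an even and an odd residue class modulo $2p$, each of which contains arbitrarily large indices of strong blocks of $i_0$. For any node $j$, every sufficiently large integer equals $\sigma(\pi)$ for some walk $\pi$ from $j$ to $i_0$: take a walk through all nodes and insert cycles. By (b) and \eqref{shift}, every block $B_j(k)$ with $k>k_0$ in one of these two classes is strong. List these indices as $k_1<k_2<\cdots$, so that $k_{m+2}=k_m+2p$, and put $\tau_i(m)=b_i^+(k_m)$.

For large $m$, \eqref{shift} and $\Psi_{ij}(t)\ge t-1$ give
\begin{equation}\label{ineq1}
\tau_i(m)-\tau_j(m-2\sigma_{ij})\le1 .
\end{equation}
Next, let $\pi$ be a walk from $j$ to $i$ through $l$. Map a strong point of $B_i(k_m)$ backward along $\pi$ to a strong point $a\le\tau_i(m)$ of $l$. By \eqref{relax}, the first point of the block of $a$ is at most $a-(\gamma-\delta)/\alpha_l$. Map this first point further back to $j$. Its image is no later in time, and it lies in the selected block of $j$ with number $m-2\sigma(\pi)$. It thus comes after the preceding selected block. For large $m$, we obtain
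\begin{equation}\label{ineq2}
\tau_i(m)-\tau_j(m-2\sigma(\pi)-1)\ge(\gamma-\delta)/\alpha_l .
\end{equation}

\medskip\noindent\emph{Step 5: averaging.}
By \eqref{gaps} and \eqref{near}, the sequences $\tau_i(m)-\tau_{i_0}(m)$ and $\tau_{i_0}(m+1)-\tau_{i_0}(m)$ are bounded. Along a common subsequence, their Ces\`aro means converge to numbers $\theta_i$ and $L\ge\delta$. For each fixed $r$, the means of $\tau_i(m)-\tau_j(m-r)$ then converge to $\theta_i-\theta_j+rL$. Define $d_{ij}=\theta_i-\theta_j+2L\sigma_{ij}$. Averaging \eqref{ineq1} shows that $(L,d)$ is a wave, and its clusters are those of $\sigma$. Averaging \eqref{ineq2} gives $\alpha_l(L+d(\pi))\ge\gamma-\delta$ for every walk $\pi$ through $l$. The strength of this wave exceeds $\Lambda$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Choose $\gamma'\in(\Lambda,\gamma)$ and put $\epsilon=e^{-\gamma'h}$. Take $K$ from Lemma~\ref{lem:main} for $\gamma'$, and enlarge it so that $\beta_0(K-1)>\gamma'$. Put $t_{-1}=-\infty$, $t_m=t_0+2mKh$ for $m\ge0$, and $\omega_m=\omega(t_m)$. Let $\Pi_m$ be the nearest-point projection onto $I(t_m)$.

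Regard $u$ as a free solution from $t_N+Kh$, and split its history as
\[
u=\Pi_Nu+\sum_{m=0}^N(\Pi_{m-1}u-\Pi_mu).
\]
By Lemma~\ref{lem:main}, after an affine change of values, the first term contributes at most $(1-\epsilon)\omega_N$ to $\omega_{N+1}$. The term with index $m$ is bounded by $\omega_{m-1}$ and vanishes from $t_m$ on. Lemma~\ref{lem:forget} applies to it with $S=(N-m+1)(K-1)h$. For large $h$, we obtain
\[
\omega_{N+1}\le(1-\epsilon)\,\omega_N+2\sum_{r=1}^{N+1}(\epsilon/16)^r\,\omega_{N-r}.
\]
Since $1-\epsilon/2\ge1/2$ and $2\sum_{r\ge1}(\epsilon/8)^r\le\epsilon/2$, induction gives $\omega_N\le(1-\epsilon/2)^N\omega_{-1}$. Hence $\omega(t)\le2\omega_{-1}\exp(-\epsilon(t-t_0)/(4Kh))$. Finally, $\epsilon/(4Kh)\ge e^{-\gamma h}$ for large $h$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Agents outside $\G_0$ do not affect the roots. We give them perfect links and assume that $\G=\G_0$. Take a wave of strength $\Lambda$ with $L\ge1/2$, and write $d_{ij}=\theta_i-\theta_j+2L\sigma_{ij}$ as in Lemma~\ref{lem:pot}. After adding a common constant, we may assume that $\theta_i<0$ and $\theta_i\notin L\Z$ for all $i$.

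\medskip\noindent\emph{Step 1: the timetable.}
Let $t_*>T$ be a grid time, to be fixed below independently of $(h_k)$. Put $h_k=h_0$ for $k<0$, and define
\[
s_0=t_*,\qquad s_{k+1}-s_k=\fl{Lh_k},\qquad t_i(k)=s_k+\fl{\theta_ih_k}\qquad(k\in\Z).
\]
If $\pi$ is a walk from $j$ to $i$, and both $\sigma(\pi)$ and the integer $r$ are bounded, then
\begin{equation}\label{table}
t_i(k)-t_j(k-2\sigma(\pi)-r)=(d(\pi)+rL)\,h_k+O(1).
\end{equation}
We call $(t_i(k-1),t_i(k)]$ \emph{phase $k$} of node $i$, and we call $t_i(k)$ a \emph{phase end}. For large $h_0$, the time $t_*$ lies in the interior of phase $k_i^0=\lceil-\theta_i/L\rceil\ge1$. For $t\ge t_*$ with $t_i(k-1)\le t<t_i(k)$, put
\[
\varphi^\circ_{ij}(t)=\min\big\{\fl t,\ t_j(k-2\sigma_{ij})\big\}.
\]
This function is nondecreasing, and $t-\varphi^\circ_{ij}(t)\le h_k+O(1)$ because $d_{ij}\le1$.

\medskip\noindent\emph{Step 2: starting the wave with empty channels.}
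We have $k_j^0-k_i^0+2\sigma_{ij}<d_{ij}/L+1\le3$. The only values below $t_*$ that $\varphi^\circ_{ij}$ can take are therefore $t_j(k_j^0-2)$ and $t_j(k_j^0-1)$. On $[t_*,\infty)$, define $\varphi_{ij}$ from $\varphi^\circ_{ij}$ by replacing these two values with $0$ and $T$, respectively. On $[0,T)$, let $\varphi_{ij}=0$. On $[T,t_*)$, let $\varphi_{ij}=0$ if $k_i^0-k_j^0$ is even, and $\varphi_{ij}=T$ if it is odd. In the odd case $k_i^0-2\sigma_{ij}\ge k_j^0-1$, so $\varphi_{ij}$ is nondecreasing in both cases. The replacement raises ages by at most $t_*$, and the phase index at time $t$ is at most $t/T+O(1)$. This proves item i).

Put $\varsigma_j=(-1)^{k_j^0}$, $x_j(0)=\varsigma_j$ and $\eta_j(0)=0$. With $u_j$ denoting the network input in \eqref{model},
\[
x_j(t)=\varsigma_jR_j(t)+z_j(0)\,g_j(t)+\int_0^tg_j(t-s)u_j(s)\,ds,
\]
where $R_j$ satisfies \eqref{second} with $a=\mu_j$. On $[0,T)$, the input $u_j$ depends only on the initial positions. We can thus choose $z_j(0)$, with $|z_j(0)|\le3/g_j(T)\le C$, so that $x_j(T)=-\varsigma_j$. The packet that replaces the phase end $t_j(k)$ then carries the value $(-1)^k$, and $u_i=\varsigma_i$ on $[T,t_*)$. If we redefine $u_i$ to equal $\varsigma_i$ on all of $(-\infty,t_*)$, we get
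\begin{equation}\label{start}
|x_i(t)-(g_i*u_i)(t)|\le Ce^{-\beta_0t},\qquad t\ge t_* .
\end{equation}

\medskip\noindent\emph{Step 3: a backward chain.}
We use the standard representation of an averaging process by a Markov chain that runs backward in time. From a node $i$ and a grid time $t\ge t_*$, draw $\xi$ with density $g_i$ and, independently, a node $j$ with probability $w_{ij}$. If $t-\xi<t_*$, stop with payoff $\varsigma_i$. Otherwise move to $(j,\varphi^\circ_{ij}(t-\xi))$. If the new time is below $t_*$, it is a phase end $t_j(k)$, and we stop with payoff $(-1)^k$. Each step lowers the time by at least $T$. Iterating \eqref{start} therefore gives
\begin{equation}\label{payoff}
\big|x_i(t)-\mathbb E_{i,t}[\text{payoff}]\big|\le Ce^{-\beta_0t_*}.
\end{equation}

Let $\hat\xi=T\lceil\xi/T\rceil$. A step from phase $k$ of node $i$ is a \emph{slip} if
\[
t-\hat\xi<t_i(k-1)\qquad\text{or}\qquad t-\hat\xi\le t_j(k-2\sigma_{ij}-1).
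\]
A step that is not a slip either stops with payoff $(-1)^k$, or leads to the time $\min\{t-\hat\xi,t_j(k-2\sigma_{ij})\}$, which is in phase $k-2\sigma_{ij}$ of node $j$. A chain that starts in phase $k$ and never slips thus has payoff $(-1)^k$.

\medskip\noindent\emph{Step 4: the probability of a slip.}
An \emph{excursion} starts at a phase end $(i,t_i(k))$ and lasts until the chain slips, stops, or reaches another phase end. Before its last step, the current time is $t_i(k)$ minus the sum of the $\hat\xi$ drawn so far. We claim that, for large $h_0$, it ends in a slip with probability at most $e^{-\gamma h_k}$.

Continue the draws of nodes and of $\xi$ indefinitely. Divide them into \emph{sojourns}, each ending with the first step along an edge that belongs to no cluster. Let $X_r$ be the sum of the $\hat\xi$ in the $r$-th sojourn. If that sojourn begins in the cluster $\Hc$, and $0<\beta<\alpha(\Hc)$ is fixed, then
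\begin{equation}\label{moment}
\mathbb E\big[e^{\beta X_r}\mid\text{earlier draws}\big]\le C .
\end{equation}
Indeed, this expectation is at most an entry of $\sum_{m\ge0}(\widetilde MW_\Hc)^m\widetilde M\mathbf 1$, where $\widetilde M$ is diagonal with entries $\sum_mq_l(m)e^{\beta mT}$, $l\in\Hc$. The matrix $\widetilde M$ equals $M(\beta)$ in regime (F) and tends to it in regime (H), and $\rho(M(\beta)W_\Hc)<1$.

An edge with $\sigma_{ij}=0$ that belongs to no cluster joins different strongly connected components of the subgraph $\{\sigma_{ij}=0\}$. Among any $n$ consecutive sojourns, one must therefore end with an edge having $\sigma_{ij}>0$. We can thus fix $R$ so that the walk $\pi$ traced backward by any $R$ sojourns satisfies $d(\pi)\ge\Lambda/\min_l\alpha_l$.

Suppose that the excursion ends in a slip during sojourn $r\le R$, and let $a$ be the least relaxation rate of the clusters of the first $r$ sojourns. By the definition of a slip and \eqref{table}, there is a walk $\pi$ meeting all these clusters such that
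\begin{equation}\label{event}
X_1+\dots+X_r\ge(L+d(\pi))\,h_k-C\ge\Lambda h_k/a-C .
\end{equation}
The second inequality follows from \eqref{strength}. If instead the excursion is not over after $R$ sojourns, then $X_1+\dots+X_R\ge d(\pi)h_k-C$ for the walk traced so far. By the choice of $R$, the final bound in \eqref{event} again holds, with $r=R$.

There are finitely many pairs $(r,a)$. For each of them, apply Markov's inequality and \eqref{moment} with $\beta=a\gamma'/\Lambda$, where $\gamma<\gamma'<\Lambda$, on the event that the first $r$ clusters have rates at least $a$. The total probability is at most $Ce^{-\gamma'h_k}$, which proves the claim.

Before the first slip, phase indices do not increase. Moreover, each phase end is visited at most once, and those after $t_*$ have positive index. A chain started at a phase end of index at most $k$ therefore satisfies
\begin{equation}\label{slip}
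\mathbb P(\text{some step is a slip})\le n\sum_{m=1}^ke^{-\gamma h_m}.
\end{equation}

\medskip\noindent\emph{Step 5: proof of items ii) and iii).}
Choose a cycle $\Cy$ with $d(\Cy)\ge2L$. It has a node $i$ from which all nonempty partial sums of lags, taken backward along $\Cy$, are positive. To find it, go once around $\Cy$ backward from any node, and take the last place where the partial sum is minimal. Put $k^0=k_i^0$ and $t_k=t_i(k)$.

By \eqref{kernel}, the product of $q_l(1)w_{lj}$ over the edges $(j,l)$ of $\Cy$ is at least some constant $c_1\in(0,1]$. Fix $t_*$ so that the bound in \eqref{payoff} is at most $c_1/6$, and put $c_0=c_1/(12n)$. Under the hypothesis of ii), \eqref{payoff} and \eqref{slip} give
\[
|x_i(t_k)-(-1)^k|\le c_1/3 .
\]

Now start the chain at $(i,t_k+T)$, which is in phase $k+1$. With probability at least $c_1$, it follows $\Cy$ backward with $\xi\le T$ until it reaches a phase end or completes the cycle. By \eqref{table} and the positivity of the partial sums, none of these steps is a slip. Since $d(\Cy)>L$, a phase end is reached within one turn. Its index is at most $k+1$ and has the parity of $k+1$. By \eqref{slip}, the conditional expectation of $(-1)^k$ times the payoff is then nonpositive. Hence $(-1)^kx_i(t_k+T)\le1-c_1+c_1/6$, and
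\[
|x_i(t_k+T)-x_i(t_k)|\ge c_1/2\ge c_0 .
\]
This proves ii).

Finally, let $h_k\equiv h_0$ and $P=\fl{Lh_0}\ge c_0h_0$. Then $t_j(k+1)=t_j(k)+P$ for all nodes, and $\varphi^\circ(t+P)=\varphi^\circ(t)+P$ on all edges. Let $Z_m\in\R^{5n}$ collect the states $(x_j,\eta_j,z_j)$ at time $t_*+mP$ and the values sent by each node at its last two phase ends, using the replacements of Step 2 for phase ends before $t_*$. This vector determines the rest of the solution. By shift invariance, $Z_{m+1}=AZ_m$ for a constant matrix $A$, and $x_i(t_{k^0+m})$ is a fixed linear function of $Z_m$. Item iii) follows from the Cayley-Hamilton theorem. \qed

\end{document}
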